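# On the length of the non-negative garrotte path

Claude

*Autonomous unpublished manuscript*

**Summary.** The solution path of the non-negative garrotte is piecewise linear, and the cost of following it depends on the number of models that it visits. We determine the worst case of this number, up to a polynomial factor, for every level of collinearity. With $p$ standardized predictors, the least squares initial estimate and a Gram matrix of condition number at most $\kappa$, the longest path visits $2^{\min\{\phi(\kappa),1\}p+O(\log p)}$ models, where $\phi(\kappa)=(\sqrt\kappa-1)^2/(4\sqrt\kappa)$. A condition number of 34 thus allows the path to visit a fixed fraction of all subsets, and the worst case is polynomial if and only if $\kappa-1=O[\{\log(p)/p\}^{1/2}]$. For $p\ge9$ we also find the exact condition number up to which no variable can leave the path. The choice of initial estimate matters. With the lasso, the worst case exponent again tends to 0 as $\kappa\to1$. With ridge regression or the elastic net, at any fixed positive ridge parameter, the path can visit half of all subsets on designs arbitrarily close to orthogonal.

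*Keywords*: Condition number; Elastic net; Lasso; Non-negative garrotte; Piecewise linear solution path; Worst case complexity

## 1. Introduction

Let $Y$ be a vector of $n$ responses and $X=(X_1,\ldots,X_p)$ a design matrix of full column rank. We call the design standardized if its columns are centred and $X_j'X_j=n$. Its condition number is the ratio of the largest to the smallest eigenvalue of $\Sigma=X'X/n$. Given an initial estimate $b$ and $\lambda>0$, the non-negative garrotte estimates the $j$th regression coefficient by $d_j(\lambda)b_j$, where $d(\lambda)$ minimizes

$$\frac12\Big\|Y-\sum_{j=1}^p d_jb_jX_j\Big\|^2+n\lambda\sum_{j=1}^p d_j\qquad\text{over } d\ge0. \tag{1}$$

Breiman (1995) introduced the method, with $b$ the least squares estimate, as an alternative to subset regression. Yuan and Lin (2007) proposed also taking $b$ from the lasso, ridge regression or the elastic net. They showed that $d(\lambda)$ is piecewise linear, gave an algorithm that computes one piece per iteration, and put its cost at the order of one least squares fit.

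That assessment depends on the number of pieces. Write $\mathcal M(\lambda)=\{j:d_j(\lambda)>0\}$ for the selected model. Each model on the path is selected on an interval of $\lambda$, over which $d(\lambda)$ is affine. We call the number of distinct models the *length* of the path. For an orthogonal design the variables enter in turn and never leave, so the length is at most $p+1$. We ask how far a guarantee of this kind can be extended to correlated designs.

Exponentially long paths are known for related problems. Following Klee and Minty (1972), Murty (1978) and Fathi (1979) constructed exponential examples for pivoting methods in linear complementarity, and Gärtner *et al.* (2012) did so for the support vector machine path. Mairal and Yu (2012) proved that the longest lasso path has $(3^p+1)/2$ pieces, and Sharma (2026) attained this number with data of polynomial bit length. These results do not say how the length depends on the condition number. Nor does the lasso example transfer to Breiman's garrotte. It is built by giving each new column a very small scale, whereas with the least squares initial estimate the vectors $b_jX_j$ do not depend on the scales of the columns. The garrotte is a sign-constrained weighted lasso (Zou, 2006), but its weights are tied to the response.

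We show that this tie leads to an exact exponent. It limits the number of variables that can hover on the boundary of the model at the same time. We prove that this number controls the length of the whole path, and we construct designs that attain it.

Section 2 gives the results for each initial estimate. Section 3 discusses their consequences for the path algorithm, and Section 4 concludes. The proofs are in Appendix A.

## 2. Path length

### 2.1. Least squares

Let $N(p,\kappa)$ be the greatest length of the path with the least squares initial estimate, over all sample sizes, all responses and all standardized designs with $p$ columns and condition number at most $\kappa$. Define

$$\phi(\kappa)=\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa},\qquad \bar\phi(\kappa)=\min\{\phi(\kappa),1\}.$$

*Theorem 1.* There is an absolute constant $C$ such that, for all $p\ge2$ and $\kappa\ge1$,

$$2^{-8}\,2^{\bar\phi(\kappa)p}\le N(p,\kappa)\le Cp^5\,2^{\bar\phi(\kappa)p}. \tag{2}$$

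The upper bound also holds for designs that are not standardized.

For $\kappa=4$, 9, 16 and 25 the exponent $\phi(\kappa)$ is $1/8$, $1/3$, $9/16$ and $4/5$. It reaches 1 at $\kappa=17+12\sqrt2\approx33.97$. From that point on, the path can visit a fixed fraction of all $2^p$ subsets. For any fixed smaller $\kappa$, the fraction is exponentially small. Some polynomial factor is needed in the upper bound, because $N(p,1)=p+1$.

The bounds are uniform in $\kappa$, and $\phi(\kappa)\sim(\kappa-1)^2/16$ as $\kappa\to1$. This gives the following criterion.

*Corollary 1.* For a sequence $\kappa_p\ge1$, the length $N(p,\kappa_p)$ is bounded by a polynomial in $p$ if and only if $\kappa_p-1=O[\{\log(p)/p\}^{1/2}]$.

The quantity $\phi(\kappa)p$ also has a direct meaning. It bounds the number of variables that the model can lose when the penalty is relaxed.

*Theorem 2.* Let the initial estimate be least squares.

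(a) If the condition number is at most $\kappa$ and $0<\lambda_1<\lambda_2$, then $\mathcal M(\lambda_2)\setminus\mathcal M(\lambda_1)$ is empty or has fewer than $\phi(\kappa)p$ elements.

(b) Let $m$ be an integer with $1\le m\le p-8$ and $m<\phi(\kappa)p$. For every $n>p$ there are a standardized design with condition number below $\kappa$, a response and disjoint sets $A$ and $K$, with $|K|=m$, such that each of the $2^m$ models $A\cup T$, $T\subseteq K$, is selected on an open interval of $\lambda$. The model $A\cup K$ is selected at larger values of $\lambda$ than $A$. These properties of the path persist under all sufficiently small changes in $X'X/n$ and $X'Y/n$.

Taking $m=1$ and solving $\phi(\kappa)p\le1$ gives an exact threshold.

*Corollary 2.* Let $p\ge9$ and let the initial estimate be least squares. No variable ever leaves the model as $\lambda$ decreases, for every response and every standardized design with condition number at most $\kappa$, if and only if

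$$\kappa\le\left\{\frac{\sqrt{p+1}+1}{\sqrt{p+1}-1}\right\}^2. \tag{3}$$

Condition (3) is sufficient for every $p$. For the lasso, the corresponding property follows from the positive cone condition of Efron *et al.* (2004), which Duan *et al.* (2012) identified with diagonal dominance of $\Sigma^{-1}$. Condition (3) involves only the extreme eigenvalues, and theorems 1 and 2 describe what can happen when it fails.

Theorem 2(a) alone does not give the upper bound in theorem 1, because different groups of variables could oscillate on different parts of the path. Most of the proof consists in showing that polynomially many groups account for the entire path.

### 2.2. Lasso

The other initial estimates of Yuan and Lin (2007) minimize

$$\tfrac12\|Y-Xb\|^2+n\lambda_0\|b\|_{l_1}+\tfrac n2\tau\|b\|^2, \tag{4}$$

with $\lambda_0,\tau\ge0$. For the lasso, $\tau=0$, good conditioning still limits the length of the garrotte path.

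*Theorem 3.* Let the initial estimate be the lasso with a given $\lambda_0>0$, and put $\ell=\lfloor4(\sqrt\kappa-1)^2p\rfloor$. On any design with condition number at most $\kappa$, the garrotte path has length at most $\sum_{i\le2\ell+1}\binom pi$. For some standardized design of this kind and some response, it has length at least $2^{\bar\phi(\kappa)p-8}$.

The worst case is therefore exponential for every fixed $\kappa>1$, with an exponent that tends to 0 as $\kappa\to1$.

### 2.3. Ridge regression and the elastic net

A quadratic penalty in the initial estimate removes the benefit of good conditioning.

*Theorem 4.* Fix $\tau>0$, $\lambda_0\ge0$, $\kappa>1$ and $n>p\ge2$, and let the initial estimate minimize expression (4). There are a standardized design with condition number below $\kappa$ and a response for which every model containing the $p$th variable is selected on an open interval of $\lambda$. The path thus has length at least $2^{p-1}$.

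The example has one very large coefficient. Its ridge bias leaks into the other initial estimates through very small correlations, and this breaks the tie between the weights and the response.

## 3. Algorithm

Under its 'one at a time' condition, the algorithm of Yuan and Lin (2007) adds or deletes one variable per iteration. With the least squares initial estimate and condition (3), no deletion occurs and $p$ iterations suffice. With the usual updating of a Cholesky factor, the cost is then $O(np^2)$, as for least squares. Corollary 1 shows that a bound on the condition number can guarantee a polynomial number of iterations only slightly beyond this range. The lower bounds count linear pieces of the path itself, so they apply to every algorithm that lists those pieces.

Long paths also occur under the assumptions of the path consistency theorem of Yuan and Lin (2007). Fix $p$, and let $\Sigma$ and $b$ be the Gram matrix and least squares estimate constructed for theorem 2(b). Suppose that $X'X/n\to\Sigma$ and $Y=Xb+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$. The design is non-degenerate and least squares is consistent. All entries of $b$ are non-zero, so the true model is the full model, which is the last on the path. With probability tending to 1, the path visits at least $2^m$ other models first.

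The pieces in our construction are very short, and the sample size needed for this conclusion may be enormous. We make no claim about typical data. For the lasso, Li and Singer (2018) showed that a random perturbation of the design gives a path of polynomial length.

## 4. Conclusion

For Breiman's garrotte, the condition number determines the worst case length of the path up to a polynomial factor. A polynomial guarantee requires the design to approach orthogonality as $p$ grows. With a fixed positive ridge parameter in the initial estimate, no bound $\kappa>1$ provides one. We have not determined the best polynomial factor in inequality (2), the exact exponent for the lasso initial estimate, or the worst case when the initial estimate is tuned by cross-validation.

## Appendix A

### A.1. Preliminaries

Variables with $b_j=0$ are never selected and can be removed. This does not increase the condition number, and the inequalities below remain valid with the original $p$. By changing the signs of columns we may then assume that $b>0$. Put $w_j=1/b_j$, $x_j=d_jb_j$ and $c=X'Y/n$. Problem (1) becomes

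$$\min_{x\ge0}\ \tfrac12x'\Sigma x-(c-\lambda w)'x. \tag{5}$$

Its unique solution is continuous in $\lambda$ and is characterized by

$$x\ge0,\qquad s=\Sigma x-c+\lambda w\ge0,\qquad s'x=0. \tag{6}$$

A convex combination of two solutions with the same support satisfies conditions (6) at the corresponding $\lambda$. Each model is therefore selected on an interval, possibly a single point, on which $x$ is affine. For the least squares initial estimate, $c=\Sigma b$.

In proving upper bounds we multiply $\Sigma$, $c$ and $\lambda$ by a common constant so that the eigenvalues of $\Sigma$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Write $E=\Sigma-I$, $\|v\|_\Sigma^2=v'\Sigma v$, $\phi=\phi(\kappa)$ and $k=\phi p$. Since $(\mu-1)^2/\mu\le4\phi$ for $\mu$ in that interval,

$$\|Ev\|^2\le4\phi\|v\|_\Sigma^2\qquad\text{for all } v. \tag{7}$$

Define

$$r=b-x,\qquad z=x-s,\qquad \zeta=z/\sqrt\lambda .$$

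Then $x=z_+$, so variable $j$ is selected exactly when $z_j>0$. A dot denotes differentiation in $\lambda$, which is possible at all but finitely many points.

*Lemma 1.* For the least squares initial estimate,

$$z=b-\lambda w+Er,\qquad \lambda\|\dot r\|_\Sigma\le\|r\|_\Sigma\le\sqrt{\lambda p}. \tag{8}$$

Moreover, there is a vector function $e(\lambda)$ with $\|e(\lambda)\|^2\le k$ such that, for every $j$ and $0<\lambda_1\le\lambda_2$,

$$\int_{\lambda_1}^{\lambda_2}e_j(\lambda)^2\,\frac{\mathrm d\lambda}{\lambda}\ \ge\ \log\frac{\lambda_2}{\lambda_1}-2\{\zeta_j(\lambda_1)-\zeta_j(\lambda_2)\}. \tag{9}$$

*Proof.* We have $s=\lambda w-\Sigma r$, which gives the formula for $z$. Since $w'b\le p$ and $s'x=0$,

$$\|r\|_\Sigma^2=r'(\lambda w-s)=\lambda w'b-\lambda w'x-s'b\le\lambda p .$$

On a linear piece with model $\mathcal M$, the vector $\dot r$ vanishes outside $\mathcal M$, and $(\Sigma r)_{\mathcal M}=\lambda w_{\mathcal M}=\lambda(\Sigma\dot r)_{\mathcal M}$. Hence $\dot r'\Sigma(r-\lambda\dot r)=0$. This orthogonality completes the proof of expression (8). It also shows that $v=2\lambda\dot r-r$ satisfies $\|v\|_\Sigma=\|r\|_\Sigma$.

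Put $e=Ev/(2\sqrt\lambda)$, so that $\|e\|^2\le k$ by inequality (7). Differentiation gives

$$-\lambda\dot\zeta_j=\frac{b_j+\lambda/b_j}{2\sqrt\lambda}-e_j\ge1-e_j .$$

Thus $e_j^2\ge2e_j-1\ge1+2\lambda\dot\zeta_j$, and integration yields inequality (9). ∎

For the lower bounds, call $T$ a *strict support* for a square matrix $M$ and a vector $q$ if $M_{TT}$ is invertible and the vector $x$ defined by $x_T=M_{TT}^{-1}q_T$ and $x_{T^c}=0$ satisfies $x_T>0$ and $(Mx-q)_{T^c}>0$. This property is open in $(M,q)$ and is unchanged when $q$ is multiplied by a positive number. By conditions (6), if $T$ is a strict support for $(\Sigma,c-\lambda w)$, then the garrotte selects $T$ on a neighbourhood of $\lambda$.

The next lemma is a construction of the Klee–Minty type. It uses a triangular complementarity problem, as in Murty (1978), obtained by writing the iterated tent map in terms of positive parts, as in Telgarsky (2016).

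*Lemma 2.* For every $m\ge1$ there are symmetric $m\times m$ matrices $M$ with unit diagonal, arbitrarily close to $I$, with the following property. For some vectors $q^0$ and $v>0$, every $T\subseteq\{1,\ldots,m\}$ is a strict support for $(M,q^0+t_Tv)$ for some $t_T\in(-1,1)$. Here $t_T>0$ if $1\in T$, and $t_T<0$ otherwise.

*Proof.* Consider the recursion $y_1=t$, $y_{j+1}=1-2|y_j|$. Given $T$, start from $y_m=\pm\frac12$ and work backwards with $y_j=\pm(1-y_{j+1})/2$, taking the positive sign exactly when the index belongs to $T$. All the $y_j$ lie in $(-1,1)\setminus\{0\}$. Put $t_T=y_1$ and $x=y_+$.

Since $y_{j+1}=1+2y_j-4x_j$, we have $y=a+t_Tu-Lx$. Here $u_j=2^{j-1}$, $a_j=u_j-1$, and $L$ is strictly lower triangular with $L_{ji}=2^{j-i+1}$. Thus $(I+L)x-a-t_Tu=x-y$, which shows that $T$ is a strict support for $(I+L,a+t_Tu)$.

Let $D=\operatorname{diag}(\eta,\eta^2,\ldots,\eta^m)$ and $M=I+DLD^{-1}+D^{-1}L'D$. As $\eta\downarrow0$,

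$$M\to I,\qquad D^{-1}MD=I+L+D^{-2}L'D^2\to I+L .$$

For small $\eta$, every $T$ is therefore a strict support for $(D^{-1}MD,a+t_Tu)$, and hence for $(M,Da+t_TDu)$. Take $q^0=Da$ and $v=Du$. ∎

### A.2. Proof of theorem 1

The lower bound is trivial if $\bar\phi p\le8$. Otherwise it follows from theorem 2(b), proved in Section A.3, with $m=\lceil\bar\phi p\rceil-8$.

The upper bound is trivial if $\phi\ge1$, so assume that $\phi<1$. Then $k<p$ and $\sqrt\kappa<6$. In particular $\|E\|\le5$, and the smallest eigenvalue of $\Sigma$ is at least $1/6$.

Put $k_1=\lfloor k\rfloor+1$. Say that variable $j$ is *mobile* in an interval if $z_j$ has a zero there. Call the interval *light* if at most $k_1$ variables are mobile in it, and *heavy* otherwise. A light interval carries at most $2^{k_1}\le2^{k+1}$ models. It therefore suffices to cover $(0,\infty)$ by $O(p^4\log^2p)$ light intervals and single points.

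*Step 1: reduction to $[1,2]$.* If $z_j(\lambda)=0$, then expressions (7) and (8) give $|b_j/\sqrt\lambda-\sqrt\lambda/b_j|\le2\sqrt p$. Hence

$$b_j^2/(9p)\le\lambda\le9p\,b_j^2. \tag{10}$$

All zeros thus lie in $O(p\log p)$ intervals of the form $[2^i,2^{i+1}]$. The rest of $(0,\infty)$ consists of $O(p\log p)$ intervals with no mobile variable. Replacing $(b,\lambda)$ by $(ab,a^2\lambda)$, with $a>0$, replaces $z$ by $az$. It is therefore enough to cover $[1,2]$ by $O(p^3\log p)$ light intervals and points.

Let $V$ be the set of variables that are mobile in $[1,2]$. For $j\in V$, inequality (10) gives $w_j\le3\sqrt p$. On $[1,2]$ we also have $\|E\dot r\|\le2\sqrt p$, by expressions (7) and (8). Since $\dot z=-w+E\dot r$,

$$|\dot z_j|\le5\sqrt p\qquad\text{on }[1,2],\quad j\in V. \tag{11}$$

*Step 2: splitting an interval.* Let $J\subseteq[1,2]$ be a closed interval of length $|J|>0$, and let $\nu$ be the measure $\mathrm d\lambda/\lambda$. For each variable mobile in $J$, let $H_j$ be the closed interval between its first and last zeros in $J$. Applying inequality (9) to each $H_j$ and summing gives

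$$\sum_j\nu(H_j)\le k\,\nu(J).$$

The points that lie in more than $k_1$ of the $H_j$ therefore have $\nu$-measure at most $k\nu(J)/(k+1)$. The remaining points of $J$ have Lebesgue measure at least $\nu(J)/(k+1)\ge|J|/(4p)$. One of them is at distance at least $|J|/(9p)$ from both ends of $J$.

Split $J$ at that point into closed intervals $J_1$ and $J_2$. If a variable is mobile in both, its interval $H_j$ contains the splitting point. Writing $m(\cdot)$ for the number of mobile variables, we obtain $m(J_1)+m(J_2)\le m(J)+k_1$. Since also $m(J_i)\le m(J)$,

$$\{m(J_1)-k_1\}_++\{m(J_2)-k_1\}_+\le\{m(J)-k_1\}_+. \tag{12}$$

*Step 3: at most $p$ centres.* We may assume that $[1,2]$ is heavy. Split it as in step 2, and continue to split every heavy interval that arises. The result is a binary tree, possibly infinite, whose leaves are light and have disjoint interiors.

By inequality (12), a collection of heavy nodes, none a descendant of another, has at most $p$ members. The heavy nodes thus form at most $p$ maximal chains from the root. For each chain choose a point common to all its intervals, and call it a *centre*. Lengths tend to 0 along an infinite chain, so every point of $[1,2]$ is a centre or belongs to a leaf. Assign each leaf $J$ to a centre $t$ contained in its parent. Then

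$$|\lambda-t|\le9p|J|\qquad\text{for all }\lambda\in J. \tag{13}$$

The number of leaves is not yet bounded, because a chain can be arbitrarily long. The next step shows that few distances from a centre matter.

*Step 4: non-critical distances.* Fix a centre $t$ and put $\eta=p^{-3/2}/1252$. Call $\rho>0$ *critical* if

$$\eta\rho<|z_j(t)|\le5\sqrt p\,\rho\qquad\text{for some } j\in V .$$

The critical values are covered by $O(p\log p)$ ranges $[\rho_0,2\rho_0]$, and the non-critical values form at most $p+1$ intervals. Take one of the latter intervals and one choice of the sign $\pm$. Let $R$ be the part of the interval on which $t\pm\rho\in[1,2]$, and suppose that it is non-empty. We claim that $\{t\pm\rho:\rho\in R\}$ is light.

The set $S=\{j\in V:|z_j(t)|\le\eta\rho\}$ is the same for all $\rho\in R$. If $j\notin S$, then $z_j$ has no zero between $t$ and $t\pm\rho$, end points included, by inequality (11) or by the definition of $V$. Define a map $\pi$ by

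$$\pi_j(y)=\begin{cases}(y_j)_+,& j\in S,\\ y_j\,I\{z_j(t)>0\},& j\notin S,\end{cases}$$

and put $y(\rho)=\{z(t\pm\rho)-z(t)\}/\rho$. The inequality $|(a+h)_+-a_+-h_+|\le|a|$ shows that

$$\{x(t\pm\rho)-x(t)\}/\rho=\pi\{y(\rho)\}+\xi(\rho),\qquad \|\xi(\rho)\|\le\eta\sqrt p .$$

By expression (8), $z+Ex=\Sigma b-\lambda w$. Therefore

$$y(\rho)+E\pi\{y(\rho)\}=\mp w-E\xi(\rho).$$

For $\rho,\tilde\rho\in R$, let $\Delta=y(\rho)-y(\tilde\rho)$ and $\Delta_1=\pi\{y(\rho)\}-\pi\{y(\tilde\rho)\}$. The last display shows that

$$g=\Delta+E\Delta_1=(\Delta-\Delta_1)+\Sigma\Delta_1$$

has norm at most $10\eta\sqrt p$. Each co-ordinate of $\pi$ is non-decreasing with Lipschitz constant at most 1, so $\Delta_1'(\Delta-\Delta_1)\ge0$. Hence $\Delta_1'\Sigma\Delta_1\le\Delta_1'g$, and $\|\Delta_1\|\le6\|g\|$. It follows that

$$\|y(\rho)-y(\tilde\rho)\|=\|g-E\Delta_1\|\le310\eta\sqrt p. \tag{14}$$

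Now fix $\rho\in R$, and suppose that $z_j(t\pm\tilde\rho)=0$ for some $\tilde\rho\in R$. Then $j\in S$ and $|y_j(\tilde\rho)|\le\eta$. By inequality (14), $|y_j(\rho)|\le311\eta\sqrt p$, and so

$$|\zeta_j(t)|+|\zeta_j(t\pm\rho)|\le2|z_j(t)|+\rho|y_j(\rho)|\le313\eta\sqrt p\,\rho .$$

Let $H$ be the interval between $t$ and $t\pm\rho$. Since $\nu(H)\ge\rho/2$, inequality (9) gives

$$\int_He_j^2\,\mathrm d\nu\ge(1-1252\eta\sqrt p)\,\nu(H)=(1-1/p)\,\nu(H).$$

If there are $m_0$ such variables, summation yields $m_0(1-1/p)\le k$. Thus $m_0\le k+1$, and so $m_0\le k_1$. This proves the claim.

*Step 5: counting.* For each centre $t$, step 4 covers the points at a non-critical distance from $t$ by at most $2(p+1)$ light intervals. Consider next a range $[\rho_0,2\rho_0]$ from the cover of the critical values. If a leaf assigned to $t$ contains a point whose distance from $t$ is in this range, then it has length at least $\rho_0/(9p)$, by inequality (13). Only $O(p)$ leaves of such length can meet $[t-2\rho_0,t+2\rho_0]$.

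The centre and all leaves assigned to it are therefore covered by one point and $O(p^2\log p)$ light intervals. There are at most $p$ centres, so we have the cover required in step 1. ∎

### A.3. Proof of theorem 2

For part (a), if $j\in\mathcal M(\lambda_2)\setminus\mathcal M(\lambda_1)$, then $\zeta_j(\lambda_1)\le0<\zeta_j(\lambda_2)$. The integral in inequality (9) then exceeds $\log(\lambda_2/\lambda_1)$. The sum of these integrals over $j$ is at most $k\log(\lambda_2/\lambda_1)$, which proves the assertion.

For part (b), we first construct a design in which $m$ variables have zero effective penalty once a block $A$ has been fitted. We then insert lemma 2 by a small perturbation.

*Step 1: the base design.* Partition the variables into blocks $K$, $A$ and $B$ of sizes $m$, $h_1$ and $h_2$, with $4\le h_1\le h_2\le h_1+1$. Let $u_K$, $u_A$ and $u_B$ be their indicator vectors, scaled to unit length. Put

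$$a_1=\sqrt{h_2+m},\qquad a_2=\sqrt{h_1+m},\qquad c_1=1+\frac{2m}p,\qquad c_2=\frac{2\sqrt{m(p+m)}}p .$$

Since $a_1^2+a_2^2=p+m$, the vectors

$$u_-=\frac{a_1u_A-a_2u_B}{\sqrt{p+m}},\qquad u_+=\frac{a_2u_A+a_1u_B}{\sqrt{p+m}}$$

are orthonormal. Define a symmetric matrix $G$ by

$$Gu_K=c_1u_K+c_2u_-,\qquad Gu_-=c_2u_K+c_1u_-,\qquad Gu_+=\omega u_+,$$

where $\omega=a_1^2/a_2^2$. On vectors that sum to 0 and are supported in $K$, $A$ or $B$, let $G$ act as multiplication by 1, $\theta_1$ or $\theta_2$ respectively, where

$$\theta_i=1+\frac2p+\frac{1+2/p-\sigma_i}{h_i-1},\qquad \sigma_1=u_A'Gu_A,\quad\sigma_2=u_B'Gu_B .$$

With these choices, every diagonal entry of $G$ equals $1+2/p$.

Because $c_1^2-c_2^2=1$, the eigenvalues of $G$ on the span of $u_K$ and $u_-$ are $\Lambda=c_1+c_2$ and $1/\Lambda$. Note that $\Lambda\ge1+4m/p$. Since $a_2^2\ge p/2$, we have $1\le\omega\le1+2/p\le c_1$. Each $\sigma_i$ is a convex combination of $c_1$ and $\omega$, so it lies in $[1,c_1]$. Consequently

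$$\frac1\Lambda\le\frac1{1+4m/p}\le1-\frac{2m}{3p}\le\theta_i\le1+\frac3p\le\Lambda .$$

The condition number of $G$ is therefore $\Lambda^2$. As $\phi(\Lambda^2)=(2c_1-2)/4=m/p<\phi(\kappa)$, we have $\Lambda^2<\kappa$.

Now take

$$b=\sqrt m\,u_K+\frac{h_1}{a_1}u_A+a_2u_B,\qquad w=\sqrt m\,u_K+a_1u_A+\frac{h_2}{a_2}u_B .$$

These vectors are positive, and $w_j=1/b_j$ for every $j$. In the basis $(u_K,u_-,u_+)$ their co-ordinates are respectively

$$\Big(\sqrt m,\ \frac{-m}{\sqrt{p+m}},\ \frac{pa_2}{a_1\sqrt{p+m}}\Big),\qquad\Big(\sqrt m,\ \frac{m}{\sqrt{p+m}},\ \frac{pa_1}{a_2\sqrt{p+m}}\Big).$$

Substitution shows that $Gb=w$.

Furthermore, $u_A'Gu_A=2a_1^2/p$ and $u_K'Gu_A=2a_1\sqrt m/p$. Restricting the unit vectors to their blocks, we get $G_{KA}G_{AA}^{-1}=(\sqrt m/a_1)u_Ku_A'$ and $G_{KK}=I+(2m/p)u_Ku_K'$. Hence

$$G_{KK}-G_{KA}G_{AA}^{-1}G_{AK}=I,\qquad w_K-G_{KA}G_{AA}^{-1}w_A=0. \tag{15}$$

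*Step 2: perturbation.* Take $M$, $q^0$ and $v$ from lemma 2, indexed by $K$, and let $\delta>0$. Fix a vector $y$ with $y'G_{AA}^{-1}w_A=1$. Keeping the matrix symmetric, replace the $(K,A)$ and $(K,K)$ blocks of $G$ by

$$\tilde G_{KA}=G_{KA}+\delta vy',\qquad \tilde G_{KK}=M+\tilde G_{KA}G_{AA}^{-1}\tilde G_{AK}.$$

Let $g$ be $w$ minus the product of the resulting matrix with $b$. Choose $i\in B$, with co-ordinate vector $\mathbf e_i$, and add the symmetric matrix

$$(g\mathbf e_i'+\mathbf e_ig')/b_i-(g'b)\,\mathbf e_i\mathbf e_i'/b_i^2 .$$

This maps $b$ to $g$ and alters only row and column $i$. The final matrix $\tilde G$ has $\tilde G_{AA}=G_{AA}$ and satisfies

$$\tilde Gb=w,\qquad \tilde G_{KK}-\tilde G_{KA}G_{AA}^{-1}\tilde G_{AK}=M,\qquad w_K-\tilde G_{KA}G_{AA}^{-1}w_A=-\delta v. \tag{16}$$

By equations (15), $\tilde G$ can be made arbitrarily close to $G$, by choosing first $M$ close to $I$ and then $\delta$ small.

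*Step 3: the $2^m$ supports.* For $T\subseteq K$, let $x^T$ be the solution with strict support $T$ for $(M,q^0+t_Tv)$. We choose $q\in\mathbb R^p$ so that every $A\cup T$ is a strict support for $(\tilde G,q-t_Tw)$, with solution

$$x_K=\delta x^T,\qquad x_A=G_{AA}^{-1}(q_A-t_Tw_A-\tilde G_{AK}x_K),\qquad x_B=0 .$$

First let $q_A$ be a multiple of $G_{AA}\mathbf 1$ so large that $x_A>0$ for all $T$. Next put $q_K=\delta q^0+\tilde G_{KA}G_{AA}^{-1}q_A$. The vector $\tilde Gx-q+t_Tw$ vanishes on $A$. By equations (16), on $K$ it equals $\delta(Mx^T-q^0-t_Tv)$, which is 0 on $T$ and positive on $K\setminus T$. Finally, take the entries of $q_B$ so negative that this vector is positive on $B$ for all $T$.

*Step 4: the data.* For $\epsilon>0$ put $\Sigma=\tilde G+\epsilon\operatorname{diag}(q_j/b_j)$ and $\lambda_T=1+\epsilon t_T$. Then

$$\Sigma b-\lambda_Tw=\epsilon(q-t_Tw).$$

For small $\epsilon$, every $\lambda_T$ is positive and $A\cup T$ is a strict support for $(\Sigma,\Sigma b-\lambda_Tw)$. Also $\lambda_K>1>\lambda_\emptyset$.

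Since $n>p$, there is a centred $X$ with $X'X/n=\Sigma$. With $Y=Xb$, the least squares estimate is $b$, and the garrotte selects $A\cup T$ near $\lambda_T$. Standardizing the columns leaves the vectors $b_jX_j$, and hence $d(\lambda)$, unchanged. The diagonal of $G$ is constant and $\Sigma$ is arbitrarily close to $G$. The standardized design thus has condition number arbitrarily close to $\Lambda^2<\kappa$. Persistence under small changes follows because the finitely many strict support conditions are open. ∎

### A.4. Proof of theorem 3

Restrict attention to the support of the lasso estimate and normalize as in Section A.1, rescaling $\lambda_0$ together with $\lambda$. The optimality conditions for the lasso give $c=\Sigma b+\lambda_0\mathbf 1$. Put $u=\lambda_0\Sigma^{-1}\mathbf 1$ and $\tilde r=r+u$. Then

$$s=\lambda w-\Sigma\tilde r,\qquad z=b+\lambda_0\mathbf 1-\lambda w+Er,\qquad \|u\|_\Sigma\le\kappa^{1/4}\lambda_0\sqrt p .$$

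The two calculations in lemma 1 now give $r'\Sigma\tilde r\le\lambda p$ and $\|2\lambda\dot r-\tilde r\|_\Sigma=\|\tilde r\|_\Sigma$. The first implies that $\|\tilde r\|_\Sigma\le\sqrt{\lambda p}+\|u\|_\Sigma$. Hence $v=2\lambda\dot r-r$ satisfies

$$\|v\|_\Sigma\le\sqrt{\lambda p}+2\|u\|_\Sigma\le2\kappa^{1/4}\sqrt p\,(2\sqrt\lambda+\lambda_0).$$

Put $e=Ev/(2\sqrt\lambda+\lambda_0)$. By inequality (7), $\|e\|^2\le16\sqrt\kappa\,\phi p=4(\sqrt\kappa-1)^2p$. Moreover,

$$-2\lambda^{3/2}\dot\zeta_j=b_j+\lambda/b_j+\lambda_0-(Ev)_j\ge(2\sqrt\lambda+\lambda_0)(1-e_j).$$

Let $\lambda_1<\lambda_2$, and take averages over $[\lambda_1,\lambda_2]$ with weight proportional to $(2\sqrt\lambda+\lambda_0)\lambda^{-3/2}$. If $j\in\mathcal M(\lambda_2)\setminus\mathcal M(\lambda_1)$, the last display shows that the average of $e_j$ exceeds 1. So does the average of $e_j^2$. There are therefore at most $\ell$ such variables.

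It follows that the models on the path cannot shatter a set of $2\ell+2$ variables, i.e. their intersections with it cannot include all its subsets. Otherwise two models would meet it in complementary halves, and each would contain $\ell+1$ variables that the other lacks. By the lemma of Sauer (1972), a family of subsets of $\{1,\ldots,p\}$ that shatters no set of size $2\ell+2$ has at most $\sum_{i\le2\ell+1}\binom pi$ members.

For the lower bound, which is trivial if $\bar\phi p\le8$, take the data of theorem 2(b) with $m=\lceil\bar\phi p\rceil-8$, and replace $Y$ by $aY$. As $a\to\infty$, the lasso estimate divided by $a$ tends to the original least squares estimate. For large $a$, every $A\cup T$ therefore remains a strict support, at $\lambda=a^2\lambda_T$. ∎

### A.5. Proof of theorem 4

Apply lemma 2 with $m=p-1$, choosing $M$ positive definite with condition number below $\kappa$. Let $K=\{1,\ldots,p-1\}$, put $b_j=1/v_j$ for $j\in K$, and define

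$$\gamma=\tau^{-1}\{(M+\tau I)b_K+\lambda_0\mathbf 1-q^0-v\}.$$

For $a>0$ put $b_p=a$, $g=\gamma/a$ and

$$\Sigma=\begin{pmatrix}M&g\\ g'&1\end{pmatrix},\qquad c=(\Sigma+\tau I)b+\lambda_0\mathbf 1 .$$

For large $a$, $\Sigma$ is a correlation matrix with condition number below $\kappa$. Take a centred $X$ with $X'X/n=\Sigma$, and let $Y=X\Sigma^{-1}c$. Since $b>0$, the definition of $c$ is the optimality condition for expression (4). Thus $b$ is the initial estimate.

In conditions (6), set $s_p=0$ and eliminate $x_p=c_p-\lambda/a-g'x_K$. The remaining conditions on $x_K$ have matrix $M-gg'$ and vector $c_K-gc_p-\lambda(v-g/a)$. As $a\to\infty$, the matrix tends to $M$ and the vector tends to

$$(M+\tau I)b_K+\lambda_0\mathbf 1-\tau\gamma-\lambda v=q^0+(1-\lambda)v .$$

For large $a$, each $T\subseteq K$ is therefore a strict support of the reduced problem at $\lambda=1-t_T>0$. The corresponding $x_K$ stays bounded, whereas $c_p\to\infty$, so $x_p>0$. Hence $T\cup\{p\}$ is a strict support for $(\Sigma,c-\lambda w)$. ∎

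## References

Breiman, L. (1995) Better subset regression using the nonnegative garrote. *Technometrics*, **37**, 373–384.

Duan, J., Soussen, C., Brie, D., Idier, J. and Wang, Y.-P. (2012) On LARS/homotopy equivalence conditions for over-determined LASSO. *IEEE Signal Process. Lett.*, **19**, 894–897.

Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004) Least angle regression. *Ann. Statist.*, **32**, 407–499.

Fathi, Y. (1979) Computational complexity of LCPs associated with positive definite symmetric matrices. *Math. Programng*, **17**, 335–344.

Gärtner, B., Jaggi, M. and Maria, C. (2012) An exponential lower bound on the complexity of regularization paths. *J. Computnl Geom.*, **3**, 168–195.

Klee, V. and Minty, G. J. (1972) How good is the simplex algorithm? In *Inequalities III* (ed. O. Shisha), pp. 159–175. New York: Academic Press.

Li, Y. and Singer, Y. (2018) The well tempered lasso. *Preprint arXiv:1806.03190*.

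Mairal, J. and Yu, B. (2012) Complexity analysis of the lasso regularization path. In *Proc. 29th Int. Conf. Machine Learning*. (arXiv:1205.0079.)

Murty, K. G. (1978) Computational complexity of complementary pivot methods. *Math. Programng Stud.*, **7**, 61–73.

Sauer, N. (1972) On the density of families of sets. *J. Combin. Theory* A, **13**, 145–147.

Sharma, D. (2026) Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. *Preprint arXiv:2611.41887*.

Telgarsky, M. (2016) Benefits of depth in neural networks. In *Proc. 29th Conf. Learning Theory*, pp. 1517–1539.

Yuan, M. and Lin, Y. (2007) On the non-negative garrotte estimator. *J. R. Statist. Soc.* B, **69**, 143–161.

Zou, H. (2006) The adaptive lasso and its oracle properties. *J. Am. Statist. Ass.*, **101**, 1418–1429.
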